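# Tight Bounds for the Andreev Function in Depth-Two ReLU and Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee's thesis shows that a net with one layer of ReLU gates and a threshold output needs almost linearly many gates to approximate the $n$-bit Andreev function. We determine how far this bound can be improved. The results fall into two groups.

- **Approximation.** Agreement on a $\frac12+\epsilon$ fraction of the inputs takes $\epsilon^2n^{3/2}$ gates, up to a factor of $O(\log^2 n)$, with no restriction on the weights. The same holds for threshold gates, so the exponent $3/2$ of Kane and Williams is optimal. With $O(n^{3/2}\sqrt{\log n})$ ReLU gates the error falls to $e^{-\sqrt n}$.
- **Exact computation.** With polynomially bounded integer weights, making no errors takes $n^{2\pm o(1)}$ gates of either kind. If the bottom-layer weights on the address bits are integers of size $n^{o(1)}$, the lower bound allows all other weights to be arbitrary reals.

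The lower bound for exact computation is a direct-sum argument. A determinant estimate shows that a gate can be useful for only a few of the parities that the Andreev function contains.

## 1 Introduction

The Andreev function is a table lookup whose address is a string of parities. Since Andreev (1987) it has been a standard target for the method of random restrictions. Kane and Williams (2016) used it to prove the first superlinear gate lower bound for depth-two threshold circuits with unrestricted weights.

Mukherjee (2021, Sections 2.5 and 2.6), following Mukherjee and Basu (2017), carried this method over to ReLU gates. For every fixed $\delta\in(0,\frac12)$, the thesis shows that agreement $\frac12+\epsilon$ requires $\Omega(\epsilon^{2(1-\delta)}n^{1-\delta})$ gates, provided $\epsilon$ is somewhat larger than $n^{-1/2}$.

The best earlier upper bound we know is the $O(n^3/\log n)$ of Kane and Williams. We show that the right exponent is $3/2$ for approximation and, under weight restrictions, $2$ for exact computation.

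### 1.1 Notation and Definitions

Let $N=2^k$, $n=2N$, $m=\lfloor N/k\rfloor$ and $M=km$. Throughout, $n$ is sufficiently large, implied constants are absolute, $\log$ has base $2$, and $\operatorname{sgn}(0)=1$.

**Definition 1 (The Andreev function).** The input is a *table* $x\in\{-1,1\}^N$, indexed by $\{0,1\}^k$, and a matrix $a\in\{0,1\}^{k\times m}$ of *address bits*. Let $z(a)\in\{0,1\}^k$ list the parities of the rows of $a$. Then $A_n(x,a)=x_{z(a)}$.

For $S\subseteq[k]$, let $t_S(a)$ be the number of ones in the rows indexed by $S$. Put
$$\chi_S(z)=(-1)^{\sum_{i\in S}z_i},\qquad u_S(x)=\sum_z\chi_S(z)x_z .$$
Fourier inversion gives
$$N\cdot A_n(x,a)=\sum_{S\subseteq[k]}u_S(x)\,(-1)^{t_S(a)}. \tag{1}$$

**Definition 2 (Circuits).** An *LTF-of-ReLU circuit of size $s$* outputs $\operatorname{sgn}F$, where
$$F=\ell_0+\sum_{j=1}^s\gamma_j\operatorname{ReLU}(\ell_j),\qquad \ell_j(x,a)=\langle w_j,a\rangle+b_j(x),$$
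the $b_j$ are affine, and $\operatorname{ReLU}(y)=\max\{0,y\}$. The entries of $w_1,\dots,w_s\in\mathbb R^M$ are its *address weights*. An *LTF-of-LTF circuit* has $\mathbf 1[\ell_j\ge0]$ in place of $\operatorname{ReLU}(\ell_j)$.

On a finite domain, $\mathbf 1[\ell\ge0]=(\operatorname{ReLU}(\ell+\eta)-\operatorname{ReLU}(\ell))/\eta$ for small $\eta>0$, and $\eta=1$ works for integer weights. It therefore suffices to prove the lower bounds for ReLU gates.

### 1.2 Statement and discussion of the results

**Theorem 1.1 (The cost of approximation; proof in Sections 2.1 and 3).** There is a constant $C$ such that the following holds for $C\log n/\sqrt n\le\epsilon\le0.49$. The least size of an LTF-of-ReLU circuit that agrees with $A_n$ on at least a $\frac12+\epsilon$ fraction of the inputs is
$$\Omega\!\left(\frac{\epsilon^2n^{3/2}}{\log^2n}\right)\quad\text{and}\quad O\!\left(\epsilon^2n^{3/2}\right).$$
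The same holds for LTF-of-LTF circuits. The lower bound allows arbitrary real weights, and the upper bound uses integer weights of magnitude $n^{O(1)}$.

**Theorem 1.2 (Circuits of high accuracy; proof in Section 2.2).**

(a) For $2\le\Lambda\le n$, some LTF-of-ReLU circuit of size $O(n^{3/2}\sqrt{\log\Lambda}+n\Lambda)$ differs from $A_n$ on at most an $e^{-\Lambda}$ fraction of the inputs. In particular, size $O(n^2)$ suffices to compute $A_n$ exactly.

(b) Some LTF-of-LTF circuit of size $O(n^2\log n)$ computes $A_n$ exactly.

All weights can be integers of magnitude $n^{O(1)}$. In (a) one can instead have address weights in $\{-1,0,1\}$ and rational weights elsewhere.

**Remark.** Take $\Lambda=\sqrt n$. Then no lower bound argument that tolerates errors on an $e^{-\sqrt n}$ fraction of the inputs can pass the exponent $3/2$. The next theorem passes it by using only $N$ of the $2^N$ tables.

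**Theorem 1.3 (The cost of exact computation; proof in Section 4).** Let an LTF-of-ReLU or LTF-of-LTF circuit of size $s$ compute $A_n$ on all inputs. Suppose its address weights are integers of magnitude at most $W$, where $W\ge2$, and put $r=\lceil\sqrt{\log W}\,\rceil$.

(a) With no condition on the other weights or on the biases,
$$s=\Omega\!\left(\frac{n^2}{32^r\,W^2\log^5n}\right).$$

(b) If all weights and biases are integers of magnitude at most $V$, where $V\ge n$, then
$$s=\Omega\!\left(\frac{n^2}{16^r\,\log^3n\,\log V}\right).$$

**Remark.** Thus $s\ge n^{2-o(1)}$ if $W=n^{o(1)}$, and also if $W=n^{o(\log n)}$ and $V=2^{n^{o(1)}}$. By Theorem 1.2, the exponent is exactly $2$ for polynomially bounded integer weights. For ReLU circuits with $W=O(1)$, the bound is tight up to a factor of $O(\log^5n)$.

### 1.3 Comparison to earlier results

*Firstly*, Kane and Williams prove a lower bound of $\Omega(\epsilon^3n^{3/2}/\log^3n)$ for threshold gates. A sharpening to $\Omega(n^{3/2}/\log^2n)$ for a function in P is recorded in Tomar (2026, Section 1.3). Li et al. (2026) obtain the exponent $3/2$ for sigmoid circuits and a generalized Andreev function. What Theorem 1.1 adds is the matching upper bound, the correct power of $\epsilon$, and the extension to ReLU gates. Our circuits have $O(\epsilon^2n^{5/2})$ wires, so the Kane–Williams wire exponent $5/2$ is also optimal for approximation.

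*Secondly*, we know of no earlier depth-two gate lower bound beyond $n^{3/2}$ for $A_n$, even with polynomial weights. Weight restrictions give exponential bounds for other functions (Hajnal et al., 1993; Forster et al., 2001), and the thesis proves one through sign-rank. That method cannot give Theorem 1.3: by (1), the matrix of $A_n$ has rank at most $n$ under every partition of the inputs. For a single parity, nearly linear bounds are known, with small weights by Paturi and Saks (1994) and with arbitrary weights through hypercube slicing (see Zhou and Li, 2026). The new point in Theorem 1.3 is that the costs of $N$ different parities nearly add up.

*Thirdly*, several tools are borrowed.

- Kane and Williams already express $A_n$ through parities, and they approximate a parity using only the central Hamming weights.
- Section 3 uses their restriction lemma and the thesis's observation that a ReLU whose argument has constant sign is removable. It also uses the idea, found in Koiran (1996), that the table affects only the biases.
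- Lemma 4.2 uses Newman's (1964) rational approximation, as in Paturi and Saks (1994) and Siu et al. (1994).
- Definition 3 and the accompanying Fourier estimates follow the Littlewood–Offord theory of Halász (1977) and Rudelson and Vershynin (2008).
- Lemma 4.3 uses a covering lemma of Linial and Radhakrishnan (2005).

## 2 Small circuits for the Andreev function

### 2.1 Approximation by threshold gates (Proof of the upper bound in Theorem 1.1)

**Lemma 2.1.** Let $Q$ be a function on the integers in $[-N,N]$ that is constant on each of $p$ intervals partitioning this range. Let $I$ be a finite set of consecutive integers. Then
$$Q(u_S(x))\,(-1)^{t_S(a)}\,\mathbf 1[t_S(a)\in I]$$
is a linear combination of at most $p|I|+1$ threshold gates.

*Proof.* The integer $\lambda=(2N+1)t_S+u_S$ determines the pair $(t_S,u_S)$ and orders these pairs lexicographically. As a function of $\lambda$, the expression is constant on each of $p|I|$ consecutive intervals and is zero outside them. Use one gate $\mathbf 1[\lambda\ge\theta]$ for each jump. ∎

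**The circuit.** Fix $k'\le k$, and put $T=2^{k'}$ and $g=N/T$. Split the table into $T$ groups of size $g$ according to the first $k'$ bits of the index. Let $y$ be the sum of the group containing $x_{z(a)}$. As in (1),
$$Ty=\sum_{S\subseteq[k']}u_S\,(-1)^{t_S}.$$

Let $R=300$ and $\Delta=\lceil\sqrt N/R\rceil$. Let $Q$ round towards zero to a multiple of $\Delta$ and then clip to $[-R^2\Delta,R^2\Delta]$. This function is odd and has $O(1)$ steps. Let $I_S$ be the set of integers within $R\sqrt M$ of $|S|m/2$, and define
$$F=\sum_{S\subseteq[k']}Q(u_S)\,(-1)^{t_S}\,\mathbf 1[t_S\in I_S].$$
By Lemma 2.1, $\operatorname{sgn}F$ is an LTF-of-LTF circuit of size $O(T\sqrt n)$. Its weights are polynomially bounded integers.

**The error.** Write $F/T=y+\zeta$. For fixed $a$, the error in the term indexed by $S$ is an odd function of $u_S(x)$.

These errors are orthogonal over $x$. Indeed, for $S\ne S'$ choose $\tau$ with $\chi_S(\tau)\chi_{S'}(\tau)=-1$. The substitution $x_z\mapsto x_{z\oplus\tau}$ preserves the distribution of $x$ and multiplies each $u_S$ by $\chi_S(\tau)$. It therefore negates the product of the two errors.

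We have $|Q(u)-u|\le\Delta$ for $|u|\le R\sqrt N$, and $|Q(u)-u|\le|u|$ always. Since $\mathbb Eu_S^4\le3N^2$,
$$\mathbb E(Q(u_S)-u_S)^2\le\Delta^2+3N/R^2\le7N/R^2.$$
Also $\mathbb Eu_S^2=N$, and $\mathbb P[t_S\notin I_S]\le1/R^2$ by Chebyshev's inequality. Each term thus has mean square error at most $8N/R^2<10^{-4}N$. By orthogonality, $\mathbb E\zeta^2\le10^{-4}g$.

**The agreement.** The function $F$ depends on $x$ only through the group sums. Given these sums and $a$, the conditional mean of $A_n$ is $y/g$. Also $y\operatorname{sgn}(y+\zeta)\ge|y|-2|\zeta|$. Hence
$$\mathbb E[A_n\operatorname{sgn}F]\ge\frac{\mathbb E|y|-0.02\sqrt g}{g}.$$
For $g=1$ the right side is $0.98$. In general, Hölder's inequality gives $\mathbb E|y|\ge(\mathbb Ey^2)^{3/2}/(\mathbb Ey^4)^{1/2}\ge\sqrt{g/3}$, so it is at least $1/(2\sqrt g)$.

If $\epsilon>1/4$, take $g=1$. Otherwise let $g$ be the largest power of two not exceeding $1/(16\epsilon^2)$, which is at most $N$. In both cases $\mathbb E[A_n\operatorname{sgn}F]\ge2\epsilon$ and $T\le32\epsilon^2N$. ∎

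### 2.2 High accuracy (Proof of Theorem 1.2)

**Part (a).** For integers $t,\theta$ and $|u|\le N$,
$$u\,\mathbf 1[t\ge\theta]=\operatorname{ReLU}\big(N(2t-2\theta+1)+u\big)-\operatorname{ReLU}\big(N(2t-2\theta+1)\big). \tag{2}$$

Choose independent uniform $\xi_S\in\{0,1\}^M$, and put $t'_S(a)=t_S(a\oplus\xi_S)$. This is affine in $a$ with coefficients in $\{-1,0,1\}$. Moreover $(-1)^{t_S}=\pm(-1)^{t'_S}$, with a sign that depends only on $\xi_S$.

Define $h>0$ by
$$2h^2/M=\ln(8e\Lambda)+8\Lambda^2/N,$$
so that $h=O(\sqrt{n\log\Lambda}+\Lambda)$. Let $I_S$ be the set of integers within $h$ of $|S|m/2$, and set
$$F=\sum_{S\subseteq[k]}u_S\,(-1)^{t_S}\,\mathbf 1[t'_S\in I_S].$$
The function $(-1)^t\mathbf 1[t\in I_S]$ has $O(h)$ jumps, so (2) realizes $F$ with $O(Nh)$ ReLU gates. Dividing each gate's argument by $2N$, and multiplying its output weight by $2N$, puts the address weights in $\{-1,0,1\}$.

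Fix $a$ and let $B=\{S:t'_S(a)\notin I_S\}$. The events $S\in B$ are independent. By Hoeffding's inequality, each has probability at most $p=2e^{-2h^2/M}$. With $\nu=\lceil N/(4\Lambda)\rceil$,
$$\mathbb P[|B|\ge\nu]\le(eNp/\nu)^\nu\le(4e\Lambda p)^\nu=e^{-8\Lambda^2\nu/N}\le e^{-2\Lambda}.$$

Given the $\xi_S$, the difference $NA_n-F=\sum_{S\in B}\pm u_S(x)$ is a linear form in $x$ whose coefficient vector has squared norm $N|B|$. The circuit can err only if this form has magnitude at least $N$. When $|B|<\nu$, Hoeffding's inequality bounds the probability of that event by $2e^{-2\Lambda}$.

The total error probability is at most $3e^{-2\Lambda}\le e^{-\Lambda}$. Average over $a$ and fix the best choice of the $\xi_S$. For $\Lambda=n$ the error is below $2^{-(N+M)}$, so it is zero.

**Part (b).** Expanding $u_S+N\in[0,2N]$ in binary gives
$$2(u_S+N)(-1)^{t_S}=\sum_{i=0}^{k+1}2^i\Big((-1)^{t_S}-(-1)^{\lfloor(u_S+N+2^it_S)/2^i\rfloor}\Big).$$
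By (1), $2NA_n$ is therefore an integer combination of $O(N\log N)$ functions $(-1)^{\lfloor\lambda/2^i\rfloor}$. In each of them, $\lambda$ is affine and $0\le\lambda/2^i\le3N$. Each such function equals
$$1+2\sum_{\theta=1}^{3N}(-1)^\theta\,\mathbf 1[\lambda\ge2^i\theta].$$
This uses $O(N^2\log N)$ gates in all. ∎

## 3 Lower bounds for approximation (Proof of the lower bound in Theorem 1.1)

A *random restriction* $\rho$ leaves one uniformly chosen bit free in each row of $a$ and fixes the other address bits uniformly. We use two known facts.

**Lemma 3.1 (Kane and Williams, 2016, Lemma 1.1).** A threshold function of $a$ is non-constant after a random restriction with probability $O(k/\sqrt M)$.

**Lemma 3.2 (See Anthony and Bartlett, 1999, Chapter 3).** The points of an affine subspace of $\mathbb R^N$ of dimension at most $d$ have at most $(N+1)^d$ different sign vectors.

Consider a circuit with the stated agreement. We may assume $s\le n^2$. Given $x$ and $\rho$, call gate $j$ *live* if $\mathbf 1[\ell_j\ge0]$ is non-constant on the free bits. Let $\mu(x,\rho)$ count the live gates. By Lemma 3.1, $\mathbb E\mu=O(s\log n/\sqrt n)$.

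Fix $\rho$. Each free bit is $z_i(a)$ or its complement, so we may use $z$ as the free variable. Gates that are not live are affine in $z$. The outputs on table $x$ therefore form a vector $f_x\in\{-1,1\}^N$ with entries
$$\operatorname{sgn}\Big(\lambda(z)+\sum_{j\text{ live}}\gamma_j\operatorname{ReLU}(v_j(z)+\beta_j)\Big).$$
The linear forms $v_j$ and the weights $\gamma_j$ do not depend on $x$. Only the set of live gates, the affine function $\lambda$ and the reals $\beta_j$ do.

We count the vectors that arise with exactly $i$ live gates. There are at most $n^{2i}$ choices of these gates. For each of them, there are at most $N+1$ choices of the set $\{z:v_j(z)+\beta_j\ge0\}$. With these choices fixed, the $N$ arguments of $\operatorname{sgn}$ are affine in $i+k+1$ real parameters. By Lemma 3.2, the number of vectors is at most
$$H_i=n^{2i}(N+1)^{2i+k+1}.$$

Put $\psi(i)=\ln(2^{i+1}H_i)=O((i+k)\log n)$. Every fixed $f\in\{-1,1\}^N$ satisfies $\mathbb E_xe^{2\epsilon\langle f,x\rangle}\le e^{2\epsilon^2N}$. Summing over $i$ and over the possible vectors gives
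$$\mathbb E_x\exp\big(2\epsilon\langle f_x,x\rangle-\psi(\mu(x,\rho))\big)\le\sum_{i\ge0}2^{-i-1}e^{2\epsilon^2N}=e^{2\epsilon^2N}.$$

Apply Jensen's inequality and then average over $\rho$. The agreement hypothesis says that $\mathbb E_{\rho,x}\langle f_x,x\rangle\ge2\epsilon N$. Hence
$$2\epsilon^2N\le\mathbb E\,\psi(\mu)=O\!\left(\frac{s\log^2n}{\sqrt n}+\log^2n\right).$$
For $\epsilon\ge C\log n/\sqrt n$ with $C$ large, the last term can be absorbed into the left side. This gives $s=\Omega(\epsilon^2n^{3/2}/\log^2n)$. ∎

## 4 Lower bounds for exact computation (Proof of Theorem 1.3)

Write $\|\phi\|$ for the distance from a real $\phi$ to the nearest integer, and $\mathrm e(\phi)=e^{2\pi i\phi}$. Put
$$K=\frac{m}{4^{r+3}(r+1)}\le\frac m{512}.$$

**Definition 3 (Tuned weights).** A vector $w\in\mathbb Z^M$ is *tuned* to $c\in\{0,1\}^M$ if some real $\omega$ satisfies
$$\sum_{l=1}^M\|\omega w_l-c_l/2\|^2\le K.$$

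Informally, some frequency $\mathrm e(\omega\langle w,a\rangle)$ available to the gate resembles the parity $(-1)^{\langle c,a\rangle}$.

**Lemma 4.1 (A gate is tuned to few parities).** Let $\mathcal C\subseteq\mathbb F_2^M$ be a linear code whose nonzero words have weight at least $m$. A vector $w\in\mathbb Z^M$ with entries of magnitude at most $W$ is tuned to at most $2^r$ words of $\mathcal C$.

The next two lemmas share a setting. We have an LTF-of-ReLU circuit as in Theorem 1.3, of size $s\le n^2$. We fix a nonempty $S$ and the table $x_z=\chi_S(z)$. The circuit then computes $\chi(a)=(-1)^{\langle c,a\rangle}$, where $c$ is the indicator vector of the rows in $S$. Let $J$ be the set of $j\in[s]$ for which $w_j$ is tuned to $c$.

**Lemma 4.2 (Many tuned gates, for bounded weights).** If all weights and biases are integers of magnitude at most $V$, where $V\ge\max\{n,W\}$, then
$$|J|+1=\Omega\!\left(\frac K{\log n\,\log(nW)\,\log V}\right).$$

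**Lemma 4.3 (Many tuned gates, for arbitrary output weights).** If $W\le n^{1/4}$ and $L=M\ln n/K$, then
$$|J|=\Omega\!\left(\frac m{W^2L^{3/2}\log n}\right).$$

We first deduce the theorem from these lemmas.

*Proof of Theorem 1.3.* We may assume $s\le n^2$. The indicator vectors of unions of rows form a linear code with $N$ words and minimum weight $m$. By Lemma 4.1 and averaging, some nonempty $S$ has $|J|\le2^rs/(N-1)$. For this $S$,
$$s\ge2^{-r-1}N|J|. \tag{3}$$

For (a), the case $W>n^{1/4}$ follows from Theorem 1.1. Otherwise combine (3) with Lemma 4.3. Since $m=\Theta(n/\log n)$ and $L=O(4^rr\log^2n)$,
$$s=\Omega\!\left(\frac{n^2}{16^rr^{3/2}W^2\log^5n}\right).$$

For (b), we may assume $W\le V$. Theorem 1.1 gives $s\ge N$, so (3) yields $2s\ge2^{-r-1}N(|J|+1)$. Since $\log(nW)\le(1+r^2)\log n$, Lemma 4.2 gives
$$s=\Omega\!\left(\frac{n^2}{8^rr^3\log^3n\,\log V}\right).$$
Both claims follow because $r^3=O(2^r)$. ∎

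### 4.1 A determinant limits sharing (Proof of Lemma 4.1)

It suffices to show that $w$ cannot be tuned to $r+1$ linearly independent words $c^1,\dots,c^{r+1}$ of $\mathcal C$. Suppose it is, with frequencies $\omega_1,\dots,\omega_{r+1}$. As $w$ is integral, we may take $|\omega_i|\le1/2$.

Let $y_{il}$ be an integer nearest to $2\omega_iw_l$ among those congruent to $c^i_l$ modulo $2$. Write $y_{il}=2\omega_iw_l+\delta_{il}$, and put $\eta=2^{-r-2}$. Then
$$\sum_{i,l}\delta_{il}^2\le4K(r+1)=m\eta^2.$$
So fewer than $m$ columns of $(\delta_{il})$ have Euclidean norm above $\eta$. Delete those coordinates.

Every nontrivial combination of the $c^i$ has weight at least $m$, so the words remain independent after the deletion. Hence some $r+1$ remaining columns of $(y_{il})$ form an integer matrix $Y$ that is invertible modulo $2$. In particular, $|\det Y|\ge1$.

Each column of $Y$ is the sum of two vectors. One is parallel to $(\omega_i)_i$ and has norm at most $W\sqrt{r+1}$. The other has norm at most $\eta$. Expand the determinant multilinearly, and note that terms with two parallel columns vanish. Hadamard's inequality and $W\le2^{r^2}$ give
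$$|\det Y|\le\eta^{r+1}+(r+1)^{3/2}W\eta^r\le\frac1{64}+\frac{(r+1)^{3/2}}{4^r}<1.$$
This is a contradiction. ∎

### 4.2 Cancelling the gates approximately (Proof of Lemma 4.2)

We construct a positive weight $p(a)$ of low degree that nearly cancels the correlation of the tuned gates with $\chi$. Its low degree keeps the correlation of the other gates exponentially small.

Put $B=(n+1)V$, so that $|\ell_j|\le B$. Since $F$ is integer valued, $\chi\cdot(F+\frac12)\ge\frac12$ everywhere.

**Tuned gates.** For $j\in J$, choose an integer $\theta_j$ with $|\theta_j|\le MW+1$ such that $\ell_j\ge0$ exactly when $\langle w_j,a\rangle\ge\theta_j$. Then
$$\tau_j=2\langle w_j,a\rangle-2\theta_j+1$$
is an odd integer, and it is positive exactly when $\ell_j\ge0$. Also $|\tau_j|\le2^h$ for some integer $h=O(\log(nW))$.

Let $d$ be the least integer with $9^d\ge4n^2VB$, so that $d=\Theta(\log V)$. Define
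$$P(\tau)=\prod_{i=0}^h(2^i+\tau)^{2d},\qquad R(\tau)=\frac{P(\tau)}{P(\tau)+P(-\tau)}.$$
For $1\le\tau\le2^h$, every ratio $|2^i-\tau|/(2^i+\tau)$ is at most $1$, and at least one is at most $1/3$. Hence $0\le P(-\tau)\le9^{-d}P(\tau)$. It follows that $R(\tau_j)$ is within $9^{-d}$ of $\mathbf 1[\ell_j\ge0]$.

Set $\tilde F=\ell_0+\frac12+\sum_{j\in J}\gamma_j\ell_jR(\tau_j)$. By the choice of $d$,
$$\chi\cdot\Big(\tilde F+\sum_{j\notin J}\gamma_j\operatorname{ReLU}(\ell_j)\Big)\ge\frac14. \tag{4}$$

Let
$$p=\prod_{j\in J}\big(P(\tau_j)+P(-\tau_j)\big)>0,\qquad D=2d(h+1)(|J|+1).$$
Both $p$ and $p\tilde F$ are polynomials in $a$ of degree at most $D$. If $D\ge m$, the lemma already holds. Otherwise $\mathbb E[\chi\,p\tilde F]=0$, because $\chi$ is a parity of at least $m$ bits. Multiplying (4) by $p$ and averaging over $a$ gives
$$\frac14\,\mathbb Ep\le V\sum_{j\notin J}\big|\mathbb E[\chi\,p\operatorname{ReLU}(\ell_j)]\big|. \tag{5}$$

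**Untuned gates.** Fix $j\notin J$. Write $\operatorname{ReLU}(\ell_j)=g(\langle w_j,a\rangle)$, where $g:\mathbb Z\to[-B,B]$ vanishes outside $[-MW,MW]$. Then
$$g(t)=\int_0^1\hat g(\omega)\,\mathrm e(\omega t)\,d\omega,\qquad|\hat g|\le(2MW+1)B.$$

Let $U\subseteq[M]$ and let $\omega$ be real. Since $|\cos\pi\phi|\le e^{-4\|\phi\|^2}$ and $w_j$ is not tuned to $c$,
$$\Big|\mathbb E\big[(-1)^{\sum_{l\in U}a_l}\,\chi(a)\,\mathrm e(\omega\langle w_j,a\rangle)\big]\Big|\le\prod_{l\notin U}\big|\cos\pi(\omega w_{jl}-c_l/2)\big|\le e^{|U|-4K}.$$

The Fourier–Walsh expansion of $p$ has at most $(M+1)^D$ terms, all with $|U|\le D$. Since $p$ is positive, each coefficient has magnitude at most $\mathbb Ep$. So (5) implies
$$\frac14\le n^2V(2MW+1)B\,(M+1)^De^{D-4K}.$$
Taking logarithms gives $K=O(D\log n+\log V)=O(D\log n)$. Substituting the value of $D$ proves the lemma. ∎

### 4.3 Cancelling the gates exactly (Proof of Lemma 4.3)

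Unbounded output weights can amplify any approximation error. We therefore find an embedded cube on which every gate is exactly orthogonal to $\chi$. Since $W\le n^{1/4}$, we have $K=n^{1-o(1)}$ and $512\ln n\le L\le n^{o(1)}$.

Call $v\in\{-1,0,1\}^M$ a *direction* if $\langle c,v\rangle$ is odd and $v$ has at most $2L$ nonzero entries. It *kills* gate $j$ if $\langle w_j,v\rangle=0$.

**Untuned gates.** Let $Z\subseteq[M]$ be any set of at most $K$ coordinates, and let $q=\ln n/K\le1/2$. Draw $v$ with zeros on $Z$ and independent entries elsewhere. Each of these is $1$ with probability $q/2$, is $-1$ with probability $q/2$, and is $0$ otherwise. The characteristic function of $v$ is
$$\Phi(\phi)=\mathbb E\,\mathrm e(\langle\phi,v\rangle)=\prod_{l\notin Z}(1-2q\sin^2\pi\phi_l)\ge0.$$
For $j\notin J$,
$$\mathbb P\big[\langle w_j,v\rangle=0,\ \langle c,v\rangle\text{ odd}\big]=\frac12\int_{-1/2}^{1/2}\big(\Phi(\omega w_j)-\Phi(\omega w_j-c/2)\big)\,d\omega.$$

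We use three estimates, with $\omega_0=1/(2\pi W\sqrt L)$.

- For $|\omega|\le\omega_0$, we have $\Phi(\omega w_j)\ge1-2\pi^2\omega^2W^2L\ge1/2$.
- For every $\omega$, we have $\sum_{l\notin Z}\|\omega w_{jl}-c_l/2\|^2\ge K-|Z|/4\ge K/2$. Since $\sin^2\pi\phi\ge4\|\phi\|^2$, this gives $\Phi(\omega w_j-c/2)\le e^{-4qK}=n^{-4}$.
- By the Chernoff bound, $v$ has more than $2L$ nonzero entries with probability at most $e^{-L/3}\le n^{-4}$.

Thus $v$ is a direction that kills $j$ with probability at least $\omega_0/2-2n^{-4}\ge\omega_0/4$.

Now choose directions greedily, taking $Z$ to be the set of coordinates used so far. At each step, some direction kills at least an $\omega_0/4$ fraction of the surviving untuned gates. Since $s\le n^2$, none survives after $\lceil12\ln n/\omega_0\rceil$ steps. Add two more directions, namely unit vectors at unused coordinates with $c_l=1$.

We obtain directions $v_1,\dots,v_D$ with disjoint supports, where $D\ge2$. The union $Z$ of their supports has size at most
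$$H=2L\lceil12\ln n/\omega_0\rceil+2=O(WL^{3/2}\log n).$$
This is less than $K$, so every greedy step was allowed.

**Tuned gates.** For $j\in J$, put $\sigma_j(a)=\sum_{l\notin Z}w_{jl}a_l$. A coordinate with $c_l=1$ and $w_{jl}=0$ contributes $1/4$ to the sum in Definition 3, so there are at most $4K$ such coordinates. Hence $\sigma_j$ has at least $m-4K-H\ge m/2$ nonzero coefficients.

Since $\sigma_j$ is integer valued, the points with $|\sigma_j(a)+b_j(x)|\le HW$ lie on at most $3HW$ hyperplanes of the form $\sigma_j=\text{const}$.

Suppose that $|J|\le m/(12HW)$. Then there are at most $m/4$ such hyperplanes in all, each with at least $m/2$ nonzero coefficients. By Lemma A.1, some assignment to the coordinates outside $Z$ avoids all of them. Fix this assignment. For $j\in J$, the sign of $\ell_j$ is now constant, so $\operatorname{ReLU}(\ell_j)$ is affine in the coordinates in $Z$.

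**The embedded cube.** Extend the assignment to a point $a^0$ as follows. For $l\in Z$, set $a^0_l=1$ if some $v_i$ has entry $-1$ at $l$, and set $a^0_l=0$ otherwise. For every $y\in\{0,1\}^D$,
$$a(y)=a^0+\sum_iy_iv_i\in\{0,1\}^M,\qquad\chi(a(y))=\chi(a^0)\,(-1)^{\sum_iy_i}.$$

On this cube, $\ell_0$ and the tuned gates are affine in $y$. Each untuned gate is independent of some $y_i$. Since $D\ge2$, it follows that
$$\sum_y\chi(a(y))\,F(x,a(y))=0.$$
But the circuit computes $\chi$, so every term is nonnegative and the terms with $\chi=-1$ are positive. This contradiction shows that $|J|>m/(12HW)$, as required. ∎

## 5 Conclusion

The thesis's lower bound for approximating the Andreev function can be raised to $\epsilon^2n^{3/2}$, up to logarithmic factors, and no further. Under the weight restrictions of Theorem 1.3, exact computation costs another factor of $n^{1/2-o(1)}$. Two questions remain open.

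1. We have not removed the weight restrictions from Theorem 1.3. With all weights arbitrary, our bounds place the exact LTF-of-ReLU complexity between $\Omega(n^{3/2}/\log^2n)$ and $O(n^2)$.
2. For $\sqrt n\ll\Lambda\ll n$, we do not know whether the size $n\Lambda$ in Theorem 1.2(a) is optimal, even for small weights.

## Appendix A. Few dense hyperplanes cannot cover the cube

The following is a form of a result of Linial and Radhakrishnan (2005). We include a proof for completeness.

**Lemma A.1.** A Boolean cube cannot be covered by $t$ affine hyperplanes if each of them has at least $2t$ variables with nonzero coefficients.

*Proof.* Use variables $\xi_l\in\{-1,1\}$, and suppose $h_1=0,\dots,h_{t'}=0$ is a minimal subcover. Then $P=\prod_{i\ge2}h_i$ is a nonzero function on the cube, and $h_1P=0$ there.

Let $P_d$ be the top homogeneous part of the multilinear expansion of $P$, so that $d<t$. Let $\sum_{l\in I}w_l\xi_l$ be the linear part of $h_1$, with all $w_l\ne0$. The part of $h_1P$ of degree $d+1$ vanishes. This says that $(\sum_{l\in I}w_l\xi_l)P_d=0$ when products are computed with the rule $\xi_l^2=0$.

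Group the terms of $P_d$ by their monomial in the variables outside $I$, and take one nonzero coefficient $f$. It is homogeneous of some degree $d'\le d$ in the variables of $I$. After rescaling these variables we have $Uf=0$, where $U$ is multiplication by $\sum_{l\in I}\xi_l$ under the same rule.

Take the monomials to be orthonormal. On polynomials of degree $d'$, the operator $U^*U-UU^*$ is $|I|-2d'$ times the identity. Therefore $\|Uf\|_2^2\ge(|I|-2d')\|f\|_2^2>0$, a contradiction. ∎
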